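# Lossless Adaptive Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many data deletion algorithms are correct only when deletion requests do not depend on what the model provider has published. Gupta et al. (2021) showed that such algorithms also tolerate adaptive requests if publication is $(\epsilon,\delta)$-differentially private in their $m$ random seeds, but the deletion parameters then degrade with $\epsilon^2m$ and $m\delta$. We give a reduction that removes this degradation under the same privacy hypothesis. It turns any nonadaptive $(\alpha,\beta,\gamma)$-unlearning algorithm into an adaptive $(\alpha,\beta+\eta,\eta)$-unlearning algorithm, for any $\eta>0$ and any number of updates. The reduction runs $O(\lambda+\sigma\lambda^2)$ copies of the given algorithm, where $\sigma=\Theta(m(\epsilon^2+\delta))$ and $\lambda=\log((2+\sigma)/\eta)$. In each round it serves one copy, chosen by a recursive leave-one-out rule based on the likelihoods of past publications. We show that this number of copies is optimal up to logarithmic factors, and we apply the reduction to sharded ensembles of arbitrary models.

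## 1 Introduction

A company that trains models on personal data must be prepared to give that data up on request. Retraining after every request is expensive. *Machine unlearning* therefore looks for cheap updates whose results are distributed almost as retrained models would be.

The people making these requests have usually seen the model's outputs. Their requests are then correlated with the randomness used in training, and a guarantee proved for fixed request sequences can fail completely. Gupta, Jung, Neel, Roth, Sharifi-Malvajerdi and Waites [14] identified this problem and gave a general remedy: hide the training randomness with differential privacy.

Their remedy has a price. Private outputs still reveal a little about each seed, and the total amount revealed is charged to the deletion guarantee. An algorithm that is exact for fixed requests becomes approximate, and the guarantee keeps weakening as more is published. In this paper we show that the price can be paid in computation instead, at a nearly optimal rate.

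### 1.1 Main Results

Start from a nonadaptive $(\alpha,\beta,\gamma)$-unlearning algorithm whose publications are $(\epsilon,\delta)$-differentially private in $m$ independent seeds. The main theorem of [14] gives the adaptive parameters
$$\big(\alpha+\epsilon',\ \beta e^{\epsilon'}+\sqrt{\delta'},\ \gamma+\sqrt{\delta'}\big),\qquad \epsilon'=O\big(\epsilon^2m+m\sqrt{\delta/\epsilon}\big),\quad \delta'=e^{-\epsilon^2m}+O\big(m\sqrt{\delta/\epsilon}\big).$$
Its proof uses the max-information bound of Rogers et al. [21]. The strongest replacement we know for that bound is due to Lampert, Cairney-Leeming and Zakerinia [20, Theorem 1]. With failure probability $\eta+m\delta$, it gives a loss of $\epsilon^2m/8+\epsilon\sqrt{(m/2)\ln(1/\eta)}$ plus a term proportional to $m\delta$. They also show that the $m\delta$ in the failure probability is unavoidable for max-information.

We prove the following.

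1. **A lossless reduction (Theorem 3.1).** We obtain the parameters $(\alpha,\ \beta+\eta,\ \eta)$, which do not involve $\epsilon$, $\delta$ or $m$. The result holds even when $\epsilon^2m$ and $m\delta$ are large. We use $\tilde O(1+m(\epsilon^2+\delta))$ copies of the original algorithm, where $\tilde O$ hides logarithms, including those of $1/\eta$. If $m(\epsilon^2+\delta)\ln(1/\eta)=O(1)$, which the bound from [20] needs in order to give even a constant loss, then $O(\log(1/\eta))$ copies suffice.

2. **Sharded ensembles (Theorem 4.1).** For the private prediction setting of [14] we obtain $(0,\eta,\eta)$-unlearning. The number of shard models trained grows polylogarithmically in $1/\eta$, where the earlier analysis needs $1/\eta^2$.

3. **Lower bounds (Section 5).** No analysis of the unmodified algorithm can remove the loss. Any general reduction needs $\tilde\Omega(m(\epsilon^2+\delta))$ copies, even for constant deletion parameters.

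The reduction treats the learning and unlearning algorithms as black boxes and leaves the publishing functions unchanged. Unlike [14], it must evaluate output probabilities of the publishing functions, and Hellinger distances between their output distributions. These are explicit for standard private voting rules.

### 1.2 Related Work

Unlearning goes back to Cao and Yang [6]. The distributional formulation is due to Ginart et al. [13], and sharding to Bourtoule et al. [5]. The closest work is [14], from which we take the model, the definition of unlearning, the privacy hypothesis and the distributed algorithm. Its analysis rests on max-information [10, 21, 20], which we do not use.

Later papers study other definitions, aimed at the privacy of the deleted or the remaining records [7, 8, 9, 18]. In particular, Chourasia and Shah [7] give a reduction for their own definition that assumes privacy in the *data*. We keep the definition of [14] and assume no privacy in the data.

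Running several copies of an oblivious algorithm is a standard defense against adaptivity [3, 15, 2]. The idea of protecting their randomness with differential privacy is due to Hassidim et al. [15]. Those reductions preserve the accuracy of answers, whereas we must preserve the distribution of the model.

Our selection rule appears to be new. It is related in spirit to the jackknife and to U-statistics, and its goal resembles those of Bernoulli factories [19] and sample amplification [1]. The analysis uses a variant of the Hellinger chain rule of Jayram [16] and Foster et al. [12], which we prove in the form we need. Our lower bound is a tracing argument of a familiar kind [11].

## 2 Preliminaries

We follow [14]. A learning algorithm $\mathcal A$ trains a model $\theta^0$ on a dataset $D^0$. In round $t\ge1$, a request $u^t$ adds or deletes a point, producing $D^t$. An unlearning algorithm $\mathcal R$, which may keep state, then outputs a model $\theta^t$.

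In every round $t\ge0$, the object $\psi^t=f^t_{\rm publish}(\theta^t)$ is published. Publishing functions are randomized mappings that use fresh coins on each call, as in the construction of [14]. We allow $f^t_{\rm publish}$ to depend on $u^{\le t}$.

An *update requester* draws $u^{t+1}$ from an arbitrary distribution determined by the earlier publications and requests. It is *nonadaptive* if it ignores the publications. We take the sets of requests and of publications to be countable.

**Definition 2.1 ([14]).** $\mathcal R$ is an *$(\alpha,\beta,\gamma)$-unlearning algorithm* for $\mathcal A$ if the following holds for every $D^0$, every requester and every $t\ge1$. With probability at least $1-\gamma$ over $u^{\le t}$, all events $E$ satisfy
$$\Pr[\theta^t\in E\mid u^{\le t}]\le e^\alpha\Pr[\mathcal A(D^t)\in E]+\beta .$$
It is a *nonadaptive* $(\alpha,\beta,\gamma)$-unlearning algorithm if this holds for nonadaptive requesters.

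The randomness of $(\mathcal A,\mathcal R)$ is a seed vector $r\sim\mathcal P^m$. The *history* at round $t$ is $h^t=(\psi^0,u^1,\dots,\psi^{t-1},u^t)$. We write $g\preceq h^t$ if $g\in\{h^0,\dots,h^t\}$.

Let $\theta(r,h)$ be the model obtained by running $(\mathcal A,\mathcal R)$ with seed vector $r$ on the requests in $h$. We call such a run a *replica*. Let $p_h(\cdot\mid r)$ be the distribution of the object published from $\theta(r,h)$.

### 2.1 Differential Privacy and Hellinger Distance

Two seed vectors are *neighbors* if they differ in one coordinate.

**Definition 2.2.** Publishing is *$(\epsilon,\delta)$-differentially private in $r$* if, for every $D^0$, requester, round $t$, neighbors $r,r'$ and event $O$,
$$\Pr[\psi^{\le t}\in O\mid r]\le e^\epsilon\Pr[\psi^{\le t}\in O\mid r']+\delta .$$

Write $\mathrm{TV}$ for total variation distance and $H^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. We measure the distance between two replicas by
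$$S_h(r,r')=\sum_{g\preceq h}H^2\big(p_g(\cdot\mid r),\,p_g(\cdot\mid r')\big).$$

**Definition 2.3.** Publishing has *Hellinger sensitivity* $\rho$ if $S_h(r,r')\le\rho$ for all $D^0$, all histories $h$ and all neighbors $r,r'$.

This is the only consequence of privacy that we need.

**Lemma 2.1.** If publishing is $(\epsilon,\delta)$-differentially private in $r$ and $\delta\le1/2$, then it has Hellinger sensitivity $\epsilon^2/4+3\delta$.

## 3 A Lossless Reduction from Adaptive to Nonadaptive Requesters

The algorithm keeps $M$ *pools* of $N$ replicas each, together with one *reference* replica. Each pool stores a number $F_B$ for every nonempty $B\subseteq[N]$. Informally, $F_B$ is the likelihood of the pool's past publications had the pool contained only the replicas in $B$.

Writing $B-i$ for $B\setminus\{i\}$, define the *leave-one-out weights*
$$w_{B,i}=\frac{F_{B-i}}{\sum_{i'\in B}F_{B-i'}}\qquad(i\in B).\tag{1}$$
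If $|B|=1$ or the denominator is zero, let the weights be uniform on $B$. Thus a replica is favored when the *other* replicas explain the past well.

> **Algorithm 1: Replicated unlearning**, with parameters $\sigma>0$ and $\zeta\in(0,1/2]$.
>
> Set $\omega=4\ln(8\sqrt{1+\sigma}/\zeta)$, $\ K=2\sigma(1+\omega)$, $\ M=\lceil700K\rceil$ and $N=\lceil\log_2(12M/\zeta)\rceil$.
>
> Train $L=MN+1$ replicas with independent seed vectors $r^\star$ and $r_{j,i}$ for $j\in[M]$, $i\in[N]$. Set every $F_B$ in every pool to $1$.
>
> Let $\mathrm{cap}_h(r)=r$ if $S_h(r,r^\star)\le K$, and $\mathrm{cap}_h(r)=r^\star$ otherwise.
>
> In round $t=0,1,2,\dots$, with history $h=h^t$:
>
> 1. If $t\ge1$, pass $u^t$ to every replica.
> 2. Draw a pool $j$ uniformly. Draw $I\in[N]$ with that pool's probabilities $w_{[N],i}$.
> 3. Let $r^t=\mathrm{cap}_h(r_{j,I})$. Output $\theta^t=\theta(r^t,h)$, from which $\psi^t$ is published.
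> 4. In pool $j$, simultaneously for all $B$, set
> $$F_B\leftarrow F_B\sum_{i\in B}w_{B,i}\;p_h\big(\psi^t\mid \mathrm{cap}_h(r_{j,i})\big).$$

**Theorem 3.1 (A Lossless General Theorem).** Let $\mathcal R$ be a nonadaptive $(\alpha,\beta,\gamma)$-unlearning algorithm for $\mathcal A$, with $\gamma<1$. Suppose publishing is $(\epsilon,\delta)$-differentially private in $r\sim\mathcal P^m$, with $\epsilon>0$ and $0\le\delta\le1/2$. Fix $\eta\in(0,1/2]$.

Then Algorithm 1, run with $\sigma=m(\epsilon^2/4+3\delta)$ and $\zeta=\eta^2/2$, is an $(\alpha,\beta+\eta,\eta)$-unlearning algorithm for $\mathcal A$. Its number of replicas is
$$L=O(\lambda+\sigma\lambda^2),\qquad\lambda=\ln\frac{2+\sigma}{\eta}.$$

We derive this from a stronger statement. In the *fresh experiment*, every round $t$ draws a new $r^t\sim\mathcal P^m$ and outputs $\theta(r^t,h^t)$.

**Theorem 3.2 (Simulating Fresh Seeds).** Suppose publishing has Hellinger sensitivity $\sigma/m$. For every requester and every $t$, the laws of $(h^t,r^t)$ under Algorithm 1 and in the fresh experiment are within total variation distance $\zeta$.

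If $\mathcal R$ is exact for nonadaptive requesters, the fresh experiment produces the same distribution of models as full retraining in every round. The entire public transcript is then $\zeta$-close to that of full retraining, however long it is.

The proofs are in Appendix A, and the idea is as follows. Suppose that $F_{[N]}$ were exactly the average of the numbers $F_{[N]-i}$. The probability of seeing a given history and then selecting $i$ would be $F_{[N]}w_{[N],i}=F_{[N]-i}/N$. This does not depend on the $i$th seed vector, so the selected seed vector would be exactly independent of the history.

The identity holds only approximately. However, its error on sets of size $d$ is generated solely by its error on sets of size $d-1$, at a rate given by the Hellinger distances between replicas. If these rates sum to $V$ over time, iterating bounds the error by $(16V)^{N-1}/(N-1)!$. The reference replica enforces a bound on $V$ along every history, and the random choice of pool makes $V$ a small multiple of $N$. The error is then exponentially small in $N$.

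**Remark 3.1 (Other costs).** Besides its $L$ calls to $\mathcal R$, a round needs $O(L)$ evaluations of likelihoods and Hellinger distances. It also needs $O(N2^N)$ scalar operations, where $2^N\le24M/\zeta$. None of this involves training. For any fixed integer $b\ge1$, multiplying $M$ by $4^{b-1}$ allows $2^N=O((M/\zeta)^{1/b})$ with the same proof (see Lemma A.2).

## 4 Distributed Algorithms

The distributed learner $\mathcal A^{\rm distr}$ of [14] forms $k$ shards, placing each point in each shard independently with probability $1/k$. It trains an arbitrary learner $\mathcal A^{\rm single}$ on each shard, and an update retrains only the affected shards. This is a nonadaptive $(0,0,0)$-unlearning algorithm with one seed per shard [14, Lemma 4.1]. We assume that points carry distinct identifiers.

Predictions are made by an aggregation rule that is $(\epsilon_0,0)$-differentially private in the $k$ models. We give each prediction query its own round, in which the data and the replicas do not change. Update rounds publish nothing. Both queries and updates may be adaptive.

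**Theorem 4.1 (Unlearning and Run-time Guarantees).** Let $|D^0|=n$, and suppose there are at most $T\ge1$ predictions and any number of updates. Let $\eta\in(0,1/2]$ and $\lambda=\ln(2T/\eta)$, and assume $k\epsilon_0^2\lambda\le1$. There is a $(0,\eta,\eta)$-unlearning algorithm for $\mathcal A^{\rm distr}$ that makes the following numbers of calls to $\mathcal A^{\rm single}$:

1. $O(k\lambda)$ for initial training;
2. $O(k^2\epsilon_0^2\lambda^2)$ per prediction, amortized, for periodic restarts;
3. $O(\lambda+\log((n+t)/\xi))$ for an update in round $t$, with probability at least $1-\xi$, for every $\xi\in(0,1)$.

The algorithm restarts Algorithm 1 after every $\lfloor1/(k\epsilon_0^2\lambda)\rfloor$ predictions, so only $O(\lambda)$ ensembles are kept at a time. The proof is in Appendix B.

The exponential mechanism recovers a label that leads by $\Omega(k)$ votes with $\epsilon_0=\tilde O(1/k)$. In that case the number of shard models trained per request is polylogarithmic.

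By comparison, the scheme in [14] retrains all $k$ shards after $O(\epsilon^2/\epsilon_0^2)$ predictions. Its analysis, even with the bound of [20], certifies $\alpha+\beta\le\eta$ only if $\epsilon\sqrt k=O(\eta)$. This costs $\Omega(\min\{k,\,k^2\epsilon_0^2/\eta^2\})$ calls per prediction.

## 5 Limits of Unlearning Guarantees

Call an instance *$(\epsilon,\delta,m)$-admissible* if it consists of a nonadaptive $(0,0,0)$-unlearning pair with $m$ seeds and publishing functions that are $(\epsilon,\delta)$-differentially private in those seeds. We first show that the loss in [14] is real, even for small $\epsilon^2m$.

**Proposition 5.1.** Let $m$ be odd and $\epsilon^2m\le1$. There is an $(\epsilon,0,m)$-admissible instance in which $\mathcal R$ is an $(\alpha,\beta,\gamma)$-unlearning algorithm with $\gamma<1$ only if $(e^\alpha-1)/2+\beta\ge\epsilon\sqrt m/8$.

The next bound applies to every unlearning algorithm, whatever its computational power.

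**Theorem 5.2.** Let $0<\epsilon\le1$, $0\le\delta\le1/2$, $\alpha\ge0$, and let $L\ge1$ be an integer. Suppose that
$$m\epsilon^2\ge82L(\alpha+\ln(32L))\qquad\text{or}\qquad m\delta\ge4L .$$
Then there are an $(\epsilon,\delta,m)$-admissible instance, in which a replica never changes its model, and a requester with the following property. Every $(\alpha,1/8,1/8)$-unlearning algorithm for $\mathcal A$ outputs more than $L$ distinct models, in expectation, in rounds $0,\dots,2L-1$.

For constant $\alpha$, a reduction that serves its replicas' models therefore needs $\Omega(m\epsilon^2/\log(2+m\epsilon^2)+m\delta)$ replicas. This matches Theorem 3.1 up to logarithmic factors. In the construction, each publication carries a fingerprint of the model that produced it, so any reuse of a model can be detected. Both proofs are in Appendix C.

## 6 Conclusion and Discussion

Privacy in the seeds suffices to carry a nonadaptive deletion guarantee over to adaptive requests with no loss in $\alpha$ and an arbitrarily small additive error. The privacy parameters affect only the cost.

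The result has limitations. Our constants are large, and we do not handle publishers that share secret noise across rounds. As in Definition 2.1, the guarantee covers the model served in any one round. It does not cover the internal state, which here includes likelihoods computed from earlier models.

We leave open the exact logarithmic factors in the number of replicas. We also do not know whether the selection rule can be implemented in time polynomial in $\log(1/\eta)$.

## References

[1] B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. ICML 2020.

[2] A. Beimel, H. Kaplan, Y. Mansour, K. Nissim, T. Saranurak, U. Stemmer. Dynamic algorithms against an adaptive adversary: generic constructions and lower bounds. STOC 2022.

[3] O. Ben-Eliezer, R. Jayaram, D. Woodruff, E. Yogev. A framework for adversarially robust streaming algorithms. PODS 2020.

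[4] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] L. Bourtoule et al. Machine unlearning. IEEE S&P 2021.

[6] Y. Cao, J. Yang. Towards making systems forget with machine unlearning. IEEE S&P 2015.

[7] R. Chourasia, N. Shah. Forget unlearning: towards true data-deletion in machine learning. ICML 2023.

[8] A. Cohen, R. Kohen, K. Nissim, U. Stemmer. Protecting the undeleted in machine unlearning. arXiv:2602.16697, 2026.

[9] A. Cohen, A. Smith, M. Swanberg, P. Vasudevan. Control, confidentiality, and the right to be forgotten. CCS 2023.

[10] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS 2015.

[11] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

[12] D. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. arXiv:2404.10122, 2024.

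[13] A. Ginart, M. Guan, G. Valiant, J. Zou. Making AI forget you: data deletion in machine learning. NeurIPS 2019.

[14] V. Gupta, C. Jung, S. Neel, A. Roth, S. Sharifi-Malvajerdi, C. Waites. Adaptive machine unlearning. arXiv:2106.04378, 2021.

[15] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, U. Stemmer. Adversarially robust streaming algorithms via differential privacy. NeurIPS 2020.

[16] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM 2009.

[17] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML 2015.

[18] H. Kaplan, R. Kohen, Y. Mansour, K. Nissim, U. Stemmer. Machine unlearning as private retroactive algorithms. arXiv:2609.05329, 2026.

[19] M. Keane, G. O'Brien. A Bernoulli factory. ACM TOMACS, 1994.

[20] C. Lampert, M. Cairney-Leeming, H. Zakerinia. From privacy to generalization: linear max-information bounds for differentially private learning algorithms. arXiv:2605.26222, 2026.

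[21] R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS 2016.

## A Proofs of Theorems 3.1 and 3.2

### A.1 Triangular Discrimination

For $a,b\ge0$, let $\Delta(a,b)=(a-b)^2/(a+b)$, with $\Delta(0,0)=0$. For nonnegative vectors, let $\Delta(p,q)=\sum_y\Delta(p(y),q(y))$. We use three standard facts.

* **(F1)** $H^2\le\Delta\le2H^2$. Hence $\Delta(p,q)\le4H^2(p,o)+4H^2(q,o)\le4\Delta(p,o)+4\Delta(q,o)$ for every $o$.
* **(F2)** $\Delta$ is homogeneous of degree one, and $\Delta(\sum_ip_i,\sum_iq_i)\le\sum_i\Delta(p_i,q_i)$. In particular it is jointly convex.
* **(F3)** $\mathrm{TV}\le\sqrt{\Delta/2}$ for probability distributions.

The first follows from $a+b\le(\sqrt a+\sqrt b)^2\le2(a+b)$, and the other two from Cauchy–Schwarz. The next lemma is a one-step form of the chain rule in [16, 12].

**Lemma A.1.** For scalars $a,b\ge0$ and distributions $p,q$,
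$$\Delta(ap,bq)\le\Delta(a,b)+4a\,\Delta(p,q).$$

*Proof.* If $ab=0$, the left side equals $\Delta(a,b)$. Otherwise, for each $y$ with $p(y)+q(y)>0$, put
$$Z_y=\frac{ap(y)-bq(y)}{ap(y)+bq(y)},\qquad\bar Z=\frac{a-b}{a+b}.$$
Then $\bar Z$ is the average of $Z_y$ with weights $ap(y)+bq(y)$, and
$$Z_y-\bar Z=\frac{2ab\,(p(y)-q(y))}{(a+b)(ap(y)+bq(y))}.$$
Therefore
$$\Delta(ap,bq)-\Delta(a,b)=\sum_y(ap(y)+bq(y))(Z_y-\bar Z)^2\le\frac{4a^2b^2\,\Delta(p,q)}{(a+b)^2\min(a,b)}\le4\min(a,b)\,\Delta(p,q).\qquad∎$$

### A.2 A Single Pool

Let $\mathcal Q$ be a distribution on a space $\mathcal X$, and let $\mathcal Y$ be countable. For every string $h\in\mathcal Y^*$ and every $x\in\mathcal X$, let $\ell_h(\cdot\mid x)$ be a distribution on $\mathcal Y$. In this subsection $\preceq$ is the prefix order.

We compare two processes. Both repeatedly select some $x$ and extend the current string $h$ by a symbol drawn from $\ell_h(\cdot\mid x)$.

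* The *fresh process* selects a new $x\sim\mathcal Q$ at every step. Let $\mathsf I_t$ be the law of its string after $t$ steps.
* The *pool process* draws $x_1,\dots,x_N\sim\mathcal Q$ once, independently, and selects $x_i$ with probability $w_{[N],i}(h)$.

Here $w_{B,i}(h)$ is given by (1), with $F_B(\varnothing)=1$ and
$$F_B(hy)=F_B(h)\sum_{i\in B}w_{B,i}(h)\,\ell_h(y\mid x_i).$$
Thus $F_B$ depends only on $(x_i)_{i\in B}$, and it gives the string probabilities of the pool process run on those elements. Let $\mathsf R_{N,t}$ be the joint law of the pool process's string after $t$ steps and the element it selects next.

**Lemma A.2.** Let $\kappa\le1/700$. Suppose there are distributions $o_h$ on $\mathcal Y$ such that
$$\sum_{g\preceq h}H^2(\ell_g(\cdot\mid x),o_g)\le\kappa\qquad\text{for all }x\text{ and }h.$$
Then for all $N\ge2$ and $t\ge0$,
$$\mathrm{TV}(\mathsf R_{N,t},\ \mathsf I_t\otimes\mathcal Q)\le3(175\kappa)^{(N-1)/2}\le6\cdot2^{-N}.$$

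*Proof.* In Steps 1 and 2 we fix $x_1,\dots,x_N$. For $|B|\ge2$, define
$$G_B(h)=\frac1{|B|}\sum_{j\in B}F_{B-j}(h),\qquad\mathcal E_B(h)=\Delta(G_B(h),F_B(h)).$$
For singletons, put $\mathcal E_B=F_B$. By (1), including the case of a zero denominator,
$$G_B(h)\,w_{B,j}(h)=F_{B-j}(h)/|B|.\tag{2}$$
Let $c(h)=\max_{i,j}\Delta(\ell_h(\cdot\mid x_i),\ell_h(\cdot\mid x_j))$. By (F1), $c(h)\le4\sum_iH^2(\ell_h(\cdot\mid x_i),o_h)$. Hence
$$C(h):=\sum_{g\preceq h}c(g)\le4N\kappa.\tag{3}$$

**Step 1: a recursion.** We claim that for $|B|=d\ge2$,
$$\sum_y\mathcal E_B(hy)-\mathcal E_B(h)\le16\,c(h)\cdot\frac1d\sum_{j\in B}\mathcal E_{B-j}(h).\tag{4}$$
We suppress the argument $h$ and write $\ell_i=\ell_h(\cdot\mid x_i)$. If $G_B=0$, the left side is zero, so assume $G_B>0$.

For distinct $i,j\in B$, let $\mu_{ij}=F_{B-j}\,w_{B-j,i}/d$. By (2), $\sum_{i\ne j}\mu_{ij}=G_Bw_{B,j}$ for each fixed $j$. Define two distributions by summing over ordered pairs:
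$$p=\frac1{G_B}\sum_{i\ne j}\mu_{ij}\ell_i,\qquad q=\frac1{G_B}\sum_{i\ne j}\mu_{ij}\ell_j .$$
Then $G_B(hy)=G_B\,p(y)$ and $F_B(hy)=F_B\,q(y)$. By Lemma A.1, the left side of (4) is at most $4G_B\Delta(p,q)$. Grouping terms by unordered pairs and using (F2),
$$G_B\Delta(p,q)\le\sum_{i<j}\Delta\big(\mu_{ij}\ell_i+\mu_{ji}\ell_j,\ \mu_{ij}\ell_j+\mu_{ji}\ell_i\big)=\sum_{i<j}\Delta(\mu_{ij},\mu_{ji})\,\Delta(\ell_i,\ell_j).$$
The equality holds because the two arguments have difference $(\mu_{ij}-\mu_{ji})(\ell_i-\ell_j)$ and sum $(\mu_{ij}+\mu_{ji})(\ell_i+\ell_j)$.

Since $\Delta(\ell_i,\ell_j)\le c(h)$, it remains to show that
$$\sum_{i<j}\Delta(\mu_{ij},\mu_{ji})\le\frac4d\sum_j\mathcal E_{B-j}.$$
For $d=2$, this follows from $\Delta(a,b)\le a+b$. For $d\ge3$, equation (2) shows that
$$\nu_{ij}:=\frac{G_{B-j}\,w_{B-j,i}}d=\frac{F_{B-i-j}}{d(d-1)}$$
is symmetric in $i$ and $j$. So (F1) and homogeneity give
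$$\sum_{i<j}\Delta(\mu_{ij},\mu_{ji})\le4\sum_{i\ne j}\Delta(\mu_{ij},\nu_{ij})=\frac4d\sum_{i\ne j}w_{B-j,i}\,\mathcal E_{B-j}=\frac4d\sum_j\mathcal E_{B-j}.$$
This proves (4).

**Step 2: solving the recursion.** Fix $t$. Let $\mathcal E_d(h)$ be the average of $\mathcal E_B(h)$ over all $B\subseteq[N]$ of size $d$. Averaging (4) gives
$$\sum_y\mathcal E_d(hy)-\mathcal E_d(h)\le16\,c(h)\,\mathcal E_{d-1}(h).$$

For $v\ge0$, let $U_v=\{h:|h|<t,\ C(h)\le v\}$. This set is closed under taking prefixes. Let $\Gamma_v$ consist of the strings outside $U_v$ whose proper prefixes all lie in $U_v$, and put
$$W_d(v)=\sum_{h\in\Gamma_v}\mathcal E_d(h).$$
Every string of length $t$ has exactly one prefix in $\Gamma_v$, so $W_1(v)=1$.

For $d\ge2$ we have $\mathcal E_d(\varnothing)=0$. Telescoping over the tree $U_v$ gives
$$W_d(v)\le16\sum_{h\in U_v}c(h)\,\mathcal E_{d-1}(h)\le16\int_0^vW_{d-1}(s)\,ds.$$
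For the second inequality, note that each $h\in U_v$ lies in $\Gamma_s$ for all $s\in[C(h)-c(h),C(h))$. This interval has length $c(h)$ and is contained in $[0,v]$.

By induction, $W_d(v)\le(16v)^{d-1}/(d-1)!$. By (3), $\Gamma_{4N\kappa}=\mathcal Y^t$. Using $N^{N-1}/(N-1)!=\prod_{i=1}^{N-1}(1+1/i)^i\le e^{N-1}$, we obtain
$$\sum_{h\in\mathcal Y^t}\mathcal E_{[N]}(h)\le\frac{(64N\kappa)^{N-1}}{(N-1)!}\le(175\kappa)^{N-1}.$$
By (F3), the distributions $F_{[N]}$ and $G_{[N]}$ on $\mathcal Y^t$ are within total variation distance $\tau_N:=(175\kappa)^{(N-1)/2}$.

**Step 3: comparison with the fresh process.** Now let the $x_i$ be random, and let $\mathsf F_{N,t}$ be the law of the string under $\mathsf R_{N,t}$.

Suppose we draw $h$ from $G_{[N]}$ instead of $F_{[N]}$, and then select $i$ with probability $w_{[N],i}(h)$. By (2), given $x_1,\dots,x_N$, the pair $(h,i)$ has probability $F_{[N]-i}(h)/N$. This does not depend on $x_i$, so $(h,x_i)$ has law exactly $\mathsf F_{N-1,t}\otimes\mathcal Q$. Step 2 therefore yields, for all $N\ge2$ and all $t$,
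$$\mathrm{TV}(\mathsf R_{N,t},\mathsf F_{N-1,t}\otimes\mathcal Q)\le\tau_N,\qquad\mathrm{TV}(\mathsf F_{N,t},\mathsf F_{N-1,t})\le\tau_N.\tag{5}$$
The second bound follows from the first by taking marginals.

It follows that $\mathrm{TV}(\mathsf R_{N,s},\mathsf I_s\otimes\mathcal Q)\le2\tau_N+\mathrm{TV}(\mathsf F_{N,s},\mathsf I_s)$ for every $s$. Drawing one more symbol maps $\mathsf R_{N,s}$ to $\mathsf F_{N,s+1}$ and maps $\mathsf I_s\otimes\mathcal Q$ to $\mathsf I_{s+1}$. By induction, $\mathrm{TV}(\mathsf F_{N,t},\mathsf I_t)\le2t\tau_N$.

Thus $\mathsf F_{N,t}\to\mathsf I_t$ as $N\to\infty$ with $t$ fixed. We may therefore telescope the second bound in (5) over pool sizes. Since $\tau_{d+1}\le\tau_d/2$, this gives a bound free of $t$:
$$\mathrm{TV}(\mathsf F_{N-1,t},\mathsf I_t)\le\sum_{d\ge N}\tau_d\le2\tau_N.$$
Combining this with the first bound in (5) proves the lemma. ∎

### A.3 Consequences of Privacy

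Lemma 2.1 can be read off from the extremal private mechanism of [17]. We give a direct argument.

*Proof of Lemma 2.1.* Fix $h=h^t$ and neighbors $r,r'$. Consider the requester that issues the requests in $h$ regardless of what it sees. The laws $P,P'$ of $\psi^{\le t}$ under $r,r'$ are then product distributions. Hence
$$\sum\sqrt{PP'}=\prod_{g\preceq h}\Big(1-\tfrac12H^2(p_g(\cdot\mid r),p_g(\cdot\mid r'))\Big)\le e^{-S_h(r,r')/2}.$$

For all $a,b\ge0$,
$$\min(a,e^\epsilon b)+\min(b,e^\epsilon a)\le2\cosh(\epsilon/2)\sqrt{ab}.$$
Indeed, if $a\ge b$, the left side equals $a'+b$, where $a'=\min(a,e^\epsilon b)\in[b,e^\epsilon b]$. This is at most $2\cosh(\epsilon/2)\sqrt{a'b}$.

Privacy gives $\sum\min(P,e^\epsilon P')\ge1-\delta$, and likewise with $P$ and $P'$ exchanged. Thus $\sum\sqrt{PP'}\ge(1-\delta)/\cosh(\epsilon/2)$, and
$$S_h(r,r')\le2\ln\cosh(\epsilon/2)-2\ln(1-\delta)\le\epsilon^2/4+3\delta.\qquad∎$$

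**Lemma A.3.** Suppose publishing has Hellinger sensitivity $\sigma/m$. Fix $h$, and let $S=S_h(r,r^\star)$ for independent $r,r^\star\sim\mathcal P^m$. For $\omega\ge0$ and $K=2\sigma(1+\omega)$,
$$\mathbb E\big[S\,\mathbf 1\{S>K\}\big]\le4\sigma e^{-\omega/2}.$$

*Proof.* We use two standard inequalities for a function $f$ of independent variables [4].

* Efron–Stein: $\mathrm{Var}f\le\frac12\sum_i\mathbb E(f-f^{(i)})^2$, where $f^{(i)}$ has the $i$th variable resampled.
* McDiarmid: if each of $n$ variables can change $f$ by at most $c$, then $\Pr[f>\mathbb Ef+a]\le e^{-2a^2/(nc^2)}$.

Let $\Phi(r)=(\sqrt{p_g(\psi\mid r)})_{g\preceq h,\,\psi}$, so that $S=\|\Phi(r)-\Phi(r^\star)\|_2^2$. Changing one seed moves $\Phi$ by at most $\sqrt{\sigma/m}$. Applying Efron–Stein to each coordinate of $\Phi$ and summing gives $\mathbb ES\le\sigma$.

Apply McDiarmid to $\sqrt S$, as a function of $2m$ seeds. It gives $\Pr[\sqrt S>\sqrt\sigma+\sqrt{\sigma s}]\le e^{-s}$, so $\Pr[S>2\sigma(1+s)]\le e^{-s}$ for all $s\ge0$. Therefore
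$$\mathbb E[S\,\mathbf 1\{S>K\}]=K\Pr[S>K]+\int_K^\infty\Pr[S>v]\,dv\le2\sigma(2+\omega)e^{-\omega}\le4\sigma e^{-\omega/2}.\qquad∎$$

### A.4 Proof of Theorem 3.2

We introduce an intermediate *capped experiment*. It draws $r^\star$ once. In each round, with history $h$, it draws a new $r\sim\mathcal P^m$ and serves the replica with seed vector $\mathrm{cap}_h(r)$.

**Algorithm 1 is $\zeta/2$-close to the capped experiment.** In hybrid $j$, whenever one of the pools $1,\dots,j$ is chosen, it supplies a new seed vector, which is then capped. Hybrid $0$ is Algorithm 1, and hybrid $M$ is the capped experiment.

To compare hybrids $j-1$ and $j$, condition on $r^\star$ and on the seeds of pools $j+1,\dots,M$. We apply Lemma A.2 with $\mathcal Q=\mathcal P^m$. One symbol is a triple $(j',\psi,u)$ consisting of the chosen pool, the publication and the next request. A string $\mathbf h$ of such symbols determines the history $h$ and the tables of pools $j+1,\dots,M$.

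Let $\pi$ be the requester's distribution over the next request, and set
$$\ell_{\mathbf h}(j',\psi,u\mid x)=\frac{\pi(u\mid h,\psi)}M\cdot\begin{cases}p_h(\psi\mid\mathrm{cap}_h(x))&\text{if }j'=j,\\ a_{\mathbf h,j'}(\psi)&\text{if }j'\ne j.\end{cases}$$
Here $a_{\mathbf h,j'}$ is the distribution of the publication when pool $j'$ is chosen. It does not depend on $x$.

The fresh process for these kernels is hybrid $j$, and the pool process is hybrid $j-1$. To verify the latter, note that by induction $F_B(\mathbf h)$ equals pool $j$'s table entry times a factor common to all $B$. That factor is positive on strings of positive probability, and it cancels in (1).

Take $o_{\mathbf h}=\ell_{\mathbf h}(\cdot\mid r^\star)$. Then
$$H^2(\ell_{\mathbf h}(\cdot\mid x),o_{\mathbf h})=\frac1M\,\mathbf 1\{S_h(x,r^\star)\le K\}\;H^2\big(p_h(\cdot\mid x),p_h(\cdot\mid r^\star)\big).$$
The sum $S_h$ includes the current round and never decreases. So along any string these terms add up to at most $K/M\le1/700$, and Lemma A.2 applies.

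In both hybrids, $(h^t,r^t)$ is the same randomized function of the string and of the element that pool $j$ selects next. Consecutive hybrids are therefore within $6\cdot2^{-N}$ of each other. The total distance is at most $6M2^{-N}\le\zeta/2$.

**The capped experiment is $\zeta/2$-close to the fresh experiment.** Give the fresh experiment an independent, unused $r^\star$, and condition on $r^\star$ in both experiments. At history $g$, the next publication has law $\mathbb E_r\,p_g(\cdot\mid r)$ in the fresh experiment and $\mathbb E_r\,p_g(\cdot\mid\mathrm{cap}_g(r))$ in the capped one. By (F2) and (F1), the value of $\Delta$ between these laws is at most
$$2\,\mathbb E_r\Big[\mathbf 1\{S_g(r,r^\star)>K\}\,H^2\big(p_g(\cdot\mid r),p_g(\cdot\mid r^\star)\big)\Big].$$
Appending the next request does not change $\Delta$. Over the prefixes of a history $h$, these bounds sum to at most $2\,\mathbb E_r[S_h\mathbf 1\{S_h>K\}]$.

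Apply Lemma A.1 at every history of rounds $0,\dots,t-1$, with $a$ equal to its probability in the fresh experiment, and then average over $r^\star$. The two laws of $(r^\star,h^t)$ satisfy
$$\Delta\le8\,\mathbb E\big[S_{h^t}(r,r^\star)\,\mathbf 1\{S_{h^t}(r,r^\star)>K\}\big]\le32\sigma e^{-\omega/2}.$$
The expectation is taken in the fresh experiment. There $h^t$ is independent of $(r,r^\star)$, which is why Lemma A.3 applies. By (F3), the total variation distance is at most $4\sqrt\sigma\,e^{-\omega/4}\le\zeta/2$.

Finally, in both experiments draw a new $r$ and form the pair $(h^t,\mathrm{cap}_{h^t}(r))$. In the capped experiment this pair is $(h^t,r^t)$. In the fresh experiment, given $h^t=h$, the vectors $r$ and $r^\star$ are i.i.d. Since $S_h$ is symmetric, every event $O$ satisfies
$$\Pr[\mathrm{cap}_h(r)\in O]=\Pr[r\in O,\,S_h\le K]+\Pr[r^\star\in O,\,S_h>K]=\Pr[r\in O].$$
So the pair has the fresh experiment's law of $(h^t,r^t)$. Adding the two distances proves the theorem. ∎

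The last identity also shows that the initial model of Algorithm 1 has exactly the law of $\mathcal A(D^0)$.

### A.5 Proof of Theorem 3.1

By Lemma 2.1, Theorem 3.2 applies. Hence the law of $(u^{\le t},r^t)$ is within $\zeta$ of a product distribution whose second factor is $\mathcal P^m$. The first factor is then within $\zeta$ of the law of $u^{\le t}$. By the triangle inequality,
$$\mathbb E_{u^{\le t}}\,\mathrm{TV}\big(\mathrm{Law}(r^t\mid u^{\le t}),\ \mathcal P^m\big)\le2\zeta=\eta^2 .$$
By Markov's inequality, this distance is at most $\eta$ with probability at least $1-\eta$ over $u^{\le t}$. Fix such a sequence.

The model $\theta(r,h^t)$ depends on $h^t$ only through $u^{\le t}$. Apply the nonadaptive guarantee to the requester that always issues this sequence. The guarantee holds with probability $1-\gamma>0$ over a deterministic sequence, so it holds surely. Thus, for every $E$,
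$$\Pr[\theta^t\in E\mid u^{\le t}]\le\Pr_{r\sim\mathcal P^m}[\theta(r,h^t)\in E]+\eta\le e^\alpha\Pr[\mathcal A(D^t)\in E]+\beta+\eta .$$

Finally, $\omega=O(\lambda)$, $M=O(1+\sigma\lambda)$ and $N=O(\lambda)$. This gives $L=O(\lambda+\sigma\lambda^2)$. ∎

## B Details from Section 4

*Proof of Theorem 4.1.* Let $q=\lfloor1/(k\epsilon_0^2\lambda)\rfloor\ge1$. Divide the interaction into phases, each ending with its $q$th prediction. There are at most $T+1$ phases. Each phase starts a new, independent run of Algorithm 1 on the current dataset, with
$$\sigma=kq\epsilon_0^2/4,\qquad\zeta=\frac{\eta^2}{2(T+1)}.$$
Changing one seed changes one shard model. By Lemma 2.1 applied to a single round, each prediction contributes at most $\epsilon_0^2/4$ to $S_h$ for neighboring seed vectors. So each phase has Hellinger sensitivity $\sigma/k$. Since $\sigma\le1/(4\lambda)$, we have $M=O(1)$ and $L=O(\lambda)$.

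**Unlearning.** Fix $t$. Replace the phases by their fresh experiments one at a time. For each replacement, condition on the history at the start of the phase, and imagine that the phase continues forever but publishes nothing after its $q$th prediction. Theorem 3.2 applies to this extended phase at round $t$.

The actual pair $(h^t,r^t)$ is a randomized function of the pair for the extended phase. If the phase ended before round $t$, we truncate the history there and run the later phases, whose seeds are independent. Each replacement therefore costs at most $\zeta$, and all of them together cost at most $\eta^2/2$.

After all replacements, $r^t$ is independent of $h^t$. Given the requests, a seed vector with law $\mathcal P^k$ produces a model with exactly the law of $\mathcal A^{\rm distr}(D^t)$, by the nonadaptive guarantee. The argument of Appendix A.5 now gives $(0,\eta,\eta)$-unlearning.

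**Run time.** Starting a phase takes $kL=O(k\lambda)$ calls. We charge each restart to the preceding $q\ge1/(2k\epsilon_0^2\lambda)$ predictions. This proves items 1 and 2.

For item 3, index the sampling coins by phase and by the order in which points arrive. For each such index, the number $X$ of the $kL$ shards that receive the point has law $\mathrm{Bin}(kL,1/k)$. Thus $\Pr[X\ge s]\le2^{-s}\,\mathbb E2^X\le2^{-s}e^L$.

At most $(T+1)(n+t)$ indices are relevant by round $t$. By a union bound, with probability at least $1-\xi$ all of them satisfy
$$X\le2L+\log_2\frac{(T+1)(n+t)}\xi.$$
This bounds the cost of the update whichever point the requester chooses. ∎

## C Details from Section 5

In both proofs the model is the seed vector itself: $\mathcal A(D;r)=r$, and $\mathcal R$ leaves it unchanged. This pair is exact for nonadaptive requesters. The data domain contains all possible publications, and the request $u^{s+1}$ adds the point $\psi^s$. Thus $u^{\le t}$ determines $\psi^0,\dots,\psi^{t-1}$.

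*Randomized response* keeps each bit in $\{\pm1\}$ with probability $(1+a)/2$ and flips it otherwise, where $a=\tanh(\epsilon/2)$. It is $(\epsilon,0)$-differentially private. For $\epsilon\le1$ we have $0.46\epsilon\le a\le\epsilon/2$.

### C.1 Proof of Proposition 5.1

Let the seeds be uniform in $\{\pm1\}$. In round $0$, publish the randomized response of the whole model, and publish nothing afterwards. Let $E=\{\theta:\langle\theta,\psi^0\rangle>0\}$. Retraining lands in $E$ with probability $1/2$.

Given any value of $u^1$, the products $r_i\psi^0_i$ are independent signs with mean $a$. Write $m=2j+1$, and let $\phi(s)$ be the probability that $m$ independent signs with mean $s$ have a positive sum. For $0\le s\le a$,
$$\phi'(s)=\frac m2\binom{2j}j4^{-j}(1-s^2)^j\ge\frac m2\cdot\frac1{\sqrt{2m}}\cdot\frac78,$$
where we used $ja^2\le1/8$. Hence $\Pr[\theta^1\in E\mid u^1]=\phi(a)\ge1/2+\epsilon\sqrt m/8$ for every value of $u^1$. Since $\gamma<1$, Definition 2.1 requires this to be at most $e^\alpha/2+\beta$. ∎

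### C.2 Proof of Theorem 5.2

Let $\xi=e^{-\alpha}/(32L)$. We choose disjoint blocks $B_0,\dots,B_{2L-1}\subseteq[m]$ of a common size $b$. The publication in round $s<2L$ depends only on block $B_s$ of the served model, and later rounds publish nothing. We will define when a model *matches* $\psi^s$, so that:

* **(a)** whatever model is served in round $s$, it matches $\psi^s$ with probability at least $1-\xi$;
* **(b)** for every value of $\psi^s$, a retrained model matches it with probability at most $\xi$.

*Case $m\epsilon^2\ge82L(\alpha+\ln(32L))$.* Take uniform seeds in $\{\pm1\}$ and $b=\lceil40\ln(1/\xi)/\epsilon^2\rceil$, so that $2Lb\le m$. Publish the randomized response of $\theta_{B_s}$. Say that $\theta$ matches $\psi^s$ if $\langle\theta_{B_s},\psi^s\rangle\ge ab/2$. By Hoeffding's inequality, both error probabilities are at most $e^{-a^2b/8}\le e^{-\epsilon^2b/40}\le\xi$. The blocks are disjoint, so the transcript is $(\epsilon,0)$-differentially private.

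*Case $m\delta\ge4L$.* Take seeds uniform on a set of size $\lceil1/\xi\rceil$ and $b=\lceil1/\delta\rceil$, so that $2Lb\le m$. Publish $(i,\theta_i)$ for a uniform $i\in B_s$. A model matches if it has the published value in coordinate $i$. Properties (a) and (b) are immediate. Each seed is read with probability at most $\delta$, so the transcript is $(0,\delta)$-differentially private.

Now suppose that an $(\alpha,1/8,1/8)$-unlearning algorithm outputs at most $L$ distinct models, in expectation, in rounds $0,\dots,2L-1$. The expected number of rounds that repeat an earlier model is then at least $L$. So there is a round $t\in\{1,\dots,2L-1\}$ with
$$\Pr\big[\theta^t\in\{\theta^0,\dots,\theta^{t-1}\}\big]\ge\tfrac12 .$$

Let $E(u^{\le t})$ be the set of models that match at least one of $\psi^0,\dots,\psi^{t-1}$. By (a) and a union bound,
$$\Pr[\theta^t\in E(u^{\le t})]\ge\tfrac12-2L\xi\ge\tfrac7{16}.$$
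By (b), retraining lands in $E(u^{\le t})$ with probability at most $2L\xi$, for every $u^{\le t}$. Definition 2.1 then gives
$$\Pr[\theta^t\in E(u^{\le t})]\le\tfrac18+e^\alpha\cdot2L\xi+\tfrac18=\tfrac5{16}.$$
This is a contradiction. ∎
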